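# Identification of a Kalman Filter under a Stability Constraint: Inconsistency of Local Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Kalman gain is fitted by the prediction error method, filter stability can be enforced by bounding the trace of a Lyapunov matrix. Simpson and Diehl proved that local minimizers in the interior of the resulting feasible set are consistent. We show that this guarantee cannot be extended to all local solutions. For every order $n\ge5$ and every $K>1$, we construct a single-output system, in ill-conditioned state coordinates, with at least $2^{\lfloor n/5\rfloor-1}$ spurious local minimizers, each costing more than $K$ times the optimum. They persist as the dataset grows, for every trace bound between the smallest one that admits the true gain and $K$ times that value. An upper bound shows that, with one output and a strictly feasible true gain, the worst-case number of separated local minimizers of the limit problem is $2^{\Theta(n)}$. With two states and two outputs, inconsistency can occur at any prescribed trace bound. On the positive side, all local solutions for a fixed system are consistent once the bound is loose enough. An output-weighted trace gives the same guarantee whenever the true gain is strictly feasible.

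**Keywords:** Linear system identification, Kalman filtering, Stability constraints, Local minimizers, Optimization.

## 1. Introduction

The gain of a Kalman filter is often fitted to data by the Prediction Error Method (PEM). The fitting problem is non-convex, and numerical solvers return local solutions. For a known linear system, Simpson and Diehl (2026) proved that local minimizers in the interior of a uniformly stable feasible set converge to the true gain. To obtain such a set, they bound the trace of a Lyapunov matrix by a number $1/\alpha$, following Diehl et al. (2009). They report from experience that it is enough to choose $\alpha$ so that the true gain is feasible. A solver can, however, stop on the boundary of the feasible set. Are these local solutions consistent too?

This paper answers the question in the negative, already for scalar moving average models. The constraint can create exponentially many local minimizers with arbitrarily large cost, and they survive with infinite data. Moreover, *no fixed safety factor in the choice of $\alpha$ prevents this for all systems*. The construction uses ill-conditioned state coordinates, which affect the constraint but not the predictions. We also show that exponential growth is the worst possible for one output, and we give two ways to recover consistency.

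Earlier results on the unconstrained limit problem are positive. Åström and Söderström (1974) proved unimodality for ARMA models. Gradient methods converge globally for the Linear Quadratic Regulator (LQR) (Fazel et al., 2018) and, under observability conditions, for the Kalman gain (Talebi et al., 2023; Belabbas and Olshevsky, 2025). Zhao et al. (2023) treat a constrained LQR problem whose Lagrangian is again an LQR cost. One of our remedies uses that idea.

The closest negative results concern structured feedback. Restricting a gain to a subspace can split the stabilizing set into exponentially many components (Feng and Lavaei, 2019; Bu et al., 2019). From Bu et al. we borrow the idea of combining blocks that each have two stability intervals. Spurious minimizers also occur in gain-scheduled LQR (Shakeri et al., 2026). In our setting the gain is unstructured, the model is exact, the feasible set is connected, and the objective and the constraint function each have a single stationary point. We know of no earlier example of inconsistency in this setting.

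**Outline of this paper.** Sections 2 and 3 introduce the system and the constrained problem. Section 4 contains the construction and the upper bound. Section 5 treats systems with two states. Section 6 gives the remedies, and Section 7 lists open questions.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. A polynomial is *Schur* if its roots lie in the open unit disc, and *Hurwitz* if they lie in the open left half-plane. For a polynomial $f$ in the variable $s$, $[f]_i$ is the coefficient of $s^i$, and norms and distances refer to these coefficients. The remainder of $f$ on division by $p$ is $f\bmod p$.

## 2. Problem Statement

The data are generated by

$$
x_{k+1}=Ax_k+Bu_k+L^\star e_k,\qquad y_k=Cx_k+e_k, \tag{1}
$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^q$. The unknown is $L^\star\in\mathbb R^{n\times q}$. For a candidate gain $L$, write

$$
F=A-LC,\qquad F_\star=A-L^\star C,\qquad \Delta=L-L^\star .
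$$

We call $L$ *stabilizing* if the spectral radius of $F$ is less than one. The hypotheses of Simpson and Diehl (2026) are in force throughout.

**Assumption 1.**

a) $A,B,C,x_0$ are known, $(A,C)$ is observable, and $C$ has rank $q$.

b) $L^\star$ is stabilizing.

c) The $e_k$ are independent and centered, with covariance $S^\star\succ0$ and uniformly bounded fourth moments.

## 3. The constrained prediction error method

Fix a weight $W\succ0$. The PEM objective is

$$
V_N(L)=\frac1N\sum_{k=1}^N\|W^{1/2}(y_k-C\hat x_k)\|^2,
$$

where $\hat x_0=x_0$ and $\hat x_{k+1}=F\hat x_k+Bu_k+Ly_k$. For stabilizing $L$, let $\Sigma$ and $P$ solve

$$
\Sigma=F\Sigma F^\top+\Delta S^\star\Delta^\top,\qquad P=FPF^\top+I. \tag{2}
$$

Define

$$
\begin{aligned}
\bar V(L)&=\operatorname{Tr}\big(W(S^\star+C\Sigma C^\top)\big),\\
g(L)&=\operatorname{Tr}(P-I)=\sum_{k\ge1}\|F^k\|^2,\\
\tilde g(L)&=\operatorname{Tr}\big(WC(P-I)C^\top\big).
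\end{aligned}
$$

All three functions are set to $+\infty$ at other gains. The function $\tilde g$ is used in Section 6. After elimination of $P$, the program proposed by Simpson and Diehl is

$$
\text{minimize } V_N(L)\quad\text{over}\quad \mathcal L_\alpha=\{L : g(L)\le1/\alpha\}. \tag{3}
$$

The *limit problem* is (3) with $\bar V$ in place of $V_N$. For every $\alpha>0$, almost surely,

$$
V_N\to\bar V\quad\text{and}\quad\nabla V_N\to\nabla\bar V\quad\text{uniformly on }\mathcal L_\alpha. \tag{4}
$$

See Simpson and Diehl (2026, Proposition 1, Lemma 1 and the remark after it), which rests on Ljung (1999, Theorem 2B.1).

The next two lemmas are standard in substance. The second uses the cost-difference identity behind the iteration of Hewer (1971). Both are proved in the Appendix.

**Lemma 1 (Coercivity).** If one of $\bar V,g,\tilde g$ is bounded on a set of gains, so are the other two. Their sublevel sets are compact.

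**Lemma 2 (Stationary points).** Let $M\in\{I,C^\top WC\}$, and let $\theta,\mu\ge0$ with $\theta+\mu>0$. A stabilizing stationary point of $\operatorname{Tr}(M(\theta\Sigma+\mu P))$ is the unique minimizer of this function over the stabilizing gains.

In particular, $L^\star$ is the only stationary point of $\bar V$. The set $\mathcal L_\alpha$ is connected, since each of its finitely many components contains a local minimizer of $g$.

We count local minimizers through the regions that hold them.

**Definition (Trap).** A *trap* is a nonempty set $\mathcal T$ with $L^\star\notin\mathcal T$ that is both open and closed in $\{L\in\mathcal L_\alpha:\bar V(L)\le c\}$, for some $c>\inf_{\mathcal T}\bar V$.

**Lemma 3 (Traps persist).** Let $\mathcal T$ be a trap. Every minimizer of $\bar V$ over $\mathcal T$ is a local minimizer of the limit problem. Almost surely, for all large $N$, every minimizer of $V_N$ over $\mathcal T$ is a local minimizer of (3). These points stay at a positive distance from $L^\star$.

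*Proof.* The set $\mathcal T$ is compact and omits $L^\star$. Within $\mathcal L_\alpha$, it is a neighborhood of each of its points with $\bar V<c$. Minimizers of $\bar V$ over $\mathcal T$ satisfy this inequality. By (4), so do those of $V_N$ for large $N$. ∎

Conversely, a strict local minimizer of the limit problem other than $L^\star$ lies in arbitrarily small traps. To obtain one, intersect a small ball around it with a sublevel set just above its cost.

## 4. Inconsistency of local solutions

The mechanism is easiest to see for $n=5$. Three poles of the filter lie close to $z=1$, and after rescaling they are the roots of a cubic in $s$. We choose state coordinates in which the constraint confines this cubic to a thin tube around the span of $(s+1)^3$ and $s^3$. The true filter lies near $(s+1)^3$.

For all small $\mu\ne0$, the polynomial $s^3+\mu(s+1)^3$ has a root in the right half-plane. This is the classical conditional stability of a loop with three integrators, and it cuts off the part of the tube near $s^3$. Moving the other two poles offers a way out, but only through gains with a much higher cost.

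**The model.** Let the state space $\mathcal X$ consist of the real polynomials in $z$ of degree less than $n$. Let $Af=zf\bmod z^n$, and let $Cf$ be the coefficient of $z^{n-1}$. This is an observable realization of a moving average model of order $n$. We identify a gain $L\in\mathcal X$ with the monic polynomial $p=z^n+L$. Then

$$
Ff=zf\bmod p,\qquad \sum_{k\ge0}(CF^kf)\,z^{-k-1}=\frac{f(z)}{p(z)},
$$

and the gain is stabilizing exactly when $p$ is Schur.

The scalars $W$ and $S^\star$ only multiply $\bar V$ by a constant, so we take both equal to one. Then $\bar V(p)=1+\sum_{k\ge0}(CF^k\Delta)^2$ is the sum of the squared coefficients of $p^\star/p$ in powers of $1/z$. The Cauchy–Schwarz inequality gives

$$
\bar V(p)\ge(1-z^{-2})\left(\frac{p^\star(z)}{p(z)}\right)^2\qquad\text{for real } z>1. \tag{5}
$$

Unlike $\bar V$, the function $g$ depends on the basis of $\mathcal X$. The next lemma exploits this. Lemmas 4–7 are proved in the Appendix.

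**Lemma 4 (Choice of coordinates).** Let $U:\mathcal X\to\mathbb R^\ell$ be linear and surjective, and let $v\neq0$ satisfy $Uv=0$. Put

$$
\gamma(p)=\sum_{k\ge1}\|UF^kv\|^2.
$$

There are bases of $\mathcal X$, indexed by $\nu\ge1$, whose constraint functions $g_\nu$ satisfy $\nu^{-4}g_\nu(p)\ge\gamma(p)$ and $\lim_{\nu\to\infty}\nu^{-4}g_\nu(p)=\gamma(p)$ for every Schur $p$.

The following family turns one trap into many.

**Lemma 5 (Separated stability regions).** For integers $m\ge0$ and $j\ge5m$, there is an injective affine map $t\mapsto r_t$ from $\mathbb R^m$ to the monic polynomials of degree $j$ such that:

a) $r_t(0)=r_\circ>0$ does not depend on $t$;

b) $r_t$ is Hurwitz for $t\in\{-7,7\}^m$;

c) $r_t$ has a root with positive real part whenever $t\in[-8,8]^m$ has an entry in $\{-8,0,8\}$.

We also use a consequence of the Routh–Hurwitz criterion. If $f$ has degree at least three, a positive leading coefficient and no root with positive real part, then

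$$
[f]_i\ge0\ \text{ for all } i,\qquad [f]_0[f]_3\le[f]_1[f]_2. \tag{6}
$$

For Hurwitz $f$, the last inequality follows from the second Hurwitz determinant of the reversed polynomial. The general case follows by taking limits.

**The construction.** Fix $n\ge5$ and $K>1$. Put $d=n-2$ and $m=\lfloor n/5\rfloor-1$, and take $r_t$ of degree $d-3$ from Lemma 5. Let

$$
\mathcal U=\operatorname{span}\big(\{(s+1)^d\}\cup\{s^3r_t:t\in\mathbb R^m\}\big).
$$

Choose a surjective linear map $\Lambda:\mathbb R[s]\to\mathbb R^\ell$ with kernel $\mathcal U\oplus s^{d+1}\mathbb R[s]$. The two functionals

$$
[f]_1-d[f]_0,\qquad [f]_2-\tbinom d2[f]_0 \tag{7}
$$

vanish on this kernel. In particular, $\Lambda1\ne0$.

Below, $\sigma$ ranges over the $2^m$ elements of $\{-1,1\}^m$. Choose the following positive constants, in this order:

- $\beta$ such that $\beta\|\Lambda1\|>\|\Lambda((2s^2+s)r_{7\sigma})\|$ for all $\sigma$;
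- $b=2\sqrt K\,\beta\|\Lambda1\|$;
- $b_1$ such that both functionals (7) have absolute value at most $(b_1/b)\|\Lambda f\|$;
- $b_2=b_1+10Kb_1^2/r_\circ$ and $\kappa=Kb_2^2$.

Let $w>0$ be a small parameter, and set

$$
\varepsilon=\kappa w^3,\qquad z=1+\varepsilon s.
$$

We regard every polynomial in $z$ also as a polynomial in $s$, and write $\hat p=\varepsilon^{-d}p$ for the rescaled polynomial in $s$. If $p$ is Schur, then $\hat p$ is Hurwitz.

In Lemma 4, take $v=(z-1)^{d+1}$ and $Uf=\varepsilon^{-d}\Lambda f$. Since $Fv=zv-p$ and $\Lambda(zv)=0$, the first term of $\gamma$ gives

$$
\gamma(p)\ge\|\Lambda\hat p\|^2. \tag{8}
$$

Finally, define the true gain $p^\star$ and the test gains $p_\sigma$ by

$$
\hat p^\star=z^2\big((s+1)^d+\beta w\big),\qquad
\hat p_\sigma=z^2\,r_{7\sigma}(s)\,(s+w)(s^2+ws+w). \tag{9}
$$

**Lemma 6 (Test gains).** For small $w$, the polynomials $p^\star$ and $p_\sigma$ are Schur. As $w\to0$, the costs $\bar V(p_\sigma)$ remain bounded, and

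$$
\frac{\gamma(p^\star)}{w^2}\to\beta^2\|\Lambda1\|^2,\qquad
\frac{\gamma(p_\sigma)}{w^2}\to\|\Lambda((2s^2+s)r_{7\sigma})\|^2.
$$

**Lemma 7 (Limits of gains in the tube).** Let $c\ge1$. Suppose that, along a sequence $w\to0$, stabilizing gains $p$ satisfy $\bar V(p)\le c$, $\|\Lambda\hat p\|\le bw$ and $\hat p\to f$. Then

$$
f\in\mathcal U,\qquad \frac1{10c}\le[f]_d\le4,\qquad f\text{ has no root with positive real part.} \tag{10}
$$

These lemmas lead to the main result.

**Theorem 8 (Exponentially many costly traps).** For every $n\ge5$ and $K>1$, there is a single-output system of order $n$ satisfying Assumption 1 with the following property. For all $W,S^\star>0$ and every $\alpha$ with

$$
g(L^\star)\le1/\alpha\le K\,g(L^\star), \tag{11}
$$

there are $2^{\lfloor n/5\rfloor-1}$ pairwise disjoint traps on which $\bar V>K\,\bar V(L^\star)$.

*Proof.* By Lemma 6, we can fix $c>1$ such that $\bar V(p_\sigma)<c$ for all $\sigma$ and all small $w$. Define

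$$
\begin{aligned}
T_\sigma&=\{t:\ 0\le\sigma_it_i\le8\text{ for all }i,\ \ r_t\text{ has no root with positive real part}\},\\
\mathcal K_\sigma&=\{a\,s^3r_t:\ t\in T_\sigma,\ \ 1/(10c)\le a\le4\}.
\end{aligned}
$$

By Lemma 5, $T_\sigma$ is a compact subset of the open cube $\{0<\sigma_it_i<8\}$ and contains $7\sigma$. The sets $\mathcal K_\sigma$ are therefore nonempty, compact and pairwise disjoint. They do not depend on $w$.

*Step 1: isolation.* We claim that, for some $\delta>0$, every $f$ satisfying (10) within distance $\delta$ of $\mathcal K_\sigma$ belongs to $\mathcal K_\sigma$.

Otherwise, a sequence of polynomials $f\notin\mathcal K_\sigma$ satisfying (10) converges to some $\bar as^3r_{\bar t}\in\mathcal K_\sigma$. Since $f\in\mathcal U$ and $t\mapsto r_t$ is affine and injective, we can eventually write

$$
f=\mu(s+1)^d+a\,s^3r_t,\qquad (\mu,a,t)\to(0,\bar a,\bar t).
$$

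By (6), $\mu\ge0$ and $\mu[f]_3\le d\binom d2\mu^2$. As $[f]_3\to\bar ar_\circ>0$, this forces $\mu=0$ eventually. Also, $t$ eventually lies in the open cube that contains $\bar t$. Then (10) gives $f\in\mathcal K_\sigma$, a contradiction.

Decrease $\delta$ so that the closed $\delta$-neighborhoods of the sets $\mathcal K_\sigma$ are disjoint.

*Step 2: separation for small $w$.* Let $\mathcal S_\sigma(w)$ be the set of stabilizing gains $p$ with

$$
\bar V(p)\le c,\qquad\|\Lambda\hat p\|\le bw,\qquad\operatorname{dist}(\hat p,\mathcal K_\sigma)\le\delta.
$$

Take any sequence $p\in\mathcal S_\sigma(w)$ with $w\to0$. The polynomials $\hat p$ are bounded, and all their limit points lie in $\mathcal K_\sigma$ by Lemma 7 and Step 1. Hence, for all small $w$,

$$
\operatorname{dist}(\hat p,\mathcal K_\sigma)<\delta\quad\text{on }\mathcal S_\sigma(w). \tag{12}
$$

*Step 3: the cost.* We claim that $\bar V>K$ on $\mathcal S_\sigma(w)$ for all small $w$.

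Otherwise, there is a sequence $w\to0$ with $p\in\mathcal S_\sigma(w)$, $\bar V(p)\le K$ and $\hat p\to as^3r_t\in\mathcal K_\sigma$. Lemma 7, with $K$ in place of $c$, gives $a\ge1/(10K)$. The coefficients $[\hat p]_0,[\hat p]_1,[\hat p]_2$ tend to zero, and $[\hat p]_3\to ar_\circ$. By (6) and the choice of $b_1$,

$$
[\hat p]_0[\hat p]_3\le\big(d[\hat p]_0+b_1w\big)\big(\tbinom d2[\hat p]_0+b_1w\big)=b_1^2w^2+o([\hat p]_0).
$$

It follows that

$$
[\hat p]_0\le\big(10Kb_1^2/r_\circ+o(1)\big)w^2,\qquad[\hat p]_1\le(b_1+o(1))w.
$$

At $s=w$ we therefore have $0<\hat p(w)\le(b_2+o(1))w^2$, while $\hat p^\star(w)\to1$. Apply (5) at $z=1+\varepsilon w$:

$$
\bar V(p)\ge(2+o(1))\frac{\varepsilon w}{b_2^2w^4}=2K+o(1).
$$

This contradicts $\bar V(p)\le K$.

*Step 4: the traps.* By (9), $\hat p_\sigma\to s^3r_{7\sigma}\in\mathcal K_\sigma$. Using Lemma 6 and the choice of $\beta$, fix $w$ so small that Steps 2 and 3 apply and, for every $\sigma$,

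$$
\operatorname{dist}(\hat p_\sigma,\mathcal K_\sigma)<\delta,\qquad\gamma(p_\sigma)<\gamma(p^\star)\le2\beta^2\|\Lambda1\|^2w^2.
$$

Then choose the basis of Lemma 4 with $\nu$ so large that

$$
g(p_\sigma)<g(p^\star)\le2\nu^4\gamma(p^\star)\quad\text{for every }\sigma.
$$

This fixes the system.

Let $\alpha$ satisfy (11). Every $p_\sigma$ is feasible. By (8), every feasible $p$ satisfies

$$
\|\Lambda\hat p\|^2\le\nu^{-4}g(p)\le2K\gamma(p^\star)\le b^2w^2.
$$

Consequently, the pairwise disjoint sets

$$
\mathcal T_\sigma=\{p\in\mathcal L_\alpha:\ \bar V(p)\le c,\ \operatorname{dist}(\hat p,\mathcal K_\sigma)\le\delta\}
$$

satisfy $\mathcal T_\sigma\subset\mathcal S_\sigma(w)$. Each is closed in $\{p\in\mathcal L_\alpha:\bar V(p)\le c\}$, and is open there by (12). It contains $p_\sigma$, whose cost is less than $c$. By Step 3, $\bar V>K=K\bar V(p^\star)$ on $\mathcal T_\sigma$, so it omits $p^\star$. Thus each $\mathcal T_\sigma$ is a trap with the stated cost. ∎

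**Corollary 9 (Inconsistency).** For the system of Theorem 8 and any $\alpha$ satisfying (11), the following holds almost surely. For all large $N$, problem (3) has at least $2^{\lfloor n/5\rfloor-1}$ local minimizers with $V_N>K\,V_N(L^\star)$, and they stay at a positive distance from $L^\star$.

*Proof.* Apply Lemma 3 and (4) to the compact sets $\mathcal T_\sigma$. ∎

The number of traps cannot grow faster than exponentially in the number of unknowns.

**Theorem 10 (Upper bound).** If $g(L^\star)<1/\alpha$, there are at most $5\cdot9^{5nq}$ pairwise disjoint traps. For single-output problems with a strictly feasible true gain, the largest possible number is therefore $2^{\Theta(n)}$.

*Proof.* By Lemma 2, a minimizer of $\bar V$ over a trap satisfies $g=1/\alpha$ and $\nabla g\ne0$. Hence $\nabla\bar V+\mu\nabla g=0$ there for some $\mu$. We express these conditions in $5nq+1$ variables.

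Let $X_1=\Sigma$ and $X_2=P$, and put

$$
Q_1=\Delta S^\star\Delta^\top,\qquad M_1=C^\top WC,\qquad Q_2=M_2=I.
$$

Let $Y_i$ solve $Y_i=F^\top Y_iF+M_i$, and introduce the $n\times q$ matrices

$$
H_i=X_iC^\top,\qquad J_i=Y_i\Delta. \tag{13}
$$

With $\bar F=F_\star-\Delta C/2$, the four Lyapunov equations become

$$
\begin{aligned}
X_i-F_\star X_iF_\star^\top&=Q_i-\Delta H_i^\top\bar F^\top-\bar FH_i\Delta^\top,\\
Y_i-F_\star^\top Y_iF_\star&=M_i-C^\top J_i^\top\bar F-\bar F^\top J_iC.
\end{aligned}
$$

The operators on the left are fixed and invertible. These equations thus define symmetric matrices $X_i$ and $Y_i$ as polynomials in $(\Delta,H_i,J_i)$, of degrees at most three and two. By the gradient formula in the proof of Lemma 2, the optimality conditions are

$$
Y_1(\Delta S^\star-FH_1)=\mu Y_2FH_2,\qquad\operatorname{Tr}X_2=n+1/\alpha. \tag{14}
$$

Equations (13) and (14) have degree at most five in $(\Delta,H_1,H_2,J_1,J_2,\mu)$. A real algebraic subset of $\mathbb R^k$ defined by equations of degree at most $D$ has at most $D(2D-1)^{k-1}$ connected components (Milnor, 1964). Ours has at most $5\cdot9^{5nq}$.

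Consider a component containing the lift of a trap minimizer. The equation $X_2=FX_2F^\top+I$ excludes eigenvalues of $F$ on the unit circle, as one sees by testing it on a left eigenvector. So $F$ is stable on the whole component.

Any two points of the component are joined by a semialgebraic path, which is differentiable at all but finitely many points. Along it, $d\bar V=-\mu\,dg=0$. The component therefore projects to a connected feasible set of constant cost, which must lie inside the trap. Disjoint traps thus give different components.

The last assertion follows from Theorem 8. ∎

## 5. Examples

The matrix-gain experiments of Simpson and Diehl use two states, with one or two outputs. These two dimensions behave differently.

**Two states and one output.** Here the constraint creates no local minimizers.

**Proposition 11.** If $q=1$, $n\le2$ and $L^\star\in\mathcal L_\alpha$, then $L^\star$ is the only local minimizer of the limit problem.

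*Proof.* For $n=2$, the characteristic polynomial $z^2+p_1z+p_2$ of $F$ is affine in $L$, and the stabilizing gains form an open triangle. The squared $H_2$ norm of $(az+b)/(z^2+p_1z+p_2)$ is

$$
\frac{(1+p_2)(a^2+b^2)-2p_1ab}{(1-p_2)\big((1+p_2)^2-p_1^2\big)}.
$$

Apply this to the entries of $(zI-F)^{-1}$ and to $C(zI-F)^{-1}\Delta=1-\det(zI-F_\star)/\det(zI-F)$. In each case $a,b$ are affine in $L$. Hence $g$ and $\bar V$ are ratios of polynomials of degree at most three. For $n=1$, they are ratios of quadratics on an interval.

Take a feasible $L\ne L^\star$, and restrict both functions to the stabilizing part of the line through $L$ and $L^\star$. Each tends to infinity at both ends by Lemma 1, and takes any value at most three times. So neither can exceed, at a point between $L^\star$ and $L$, its values at both of these gains. Otherwise some value would be taken four times.

The segment from $L$ to $L^\star$ is therefore feasible, and $\bar V<\bar V(L)$ on it except at finitely many points. Thus $L$ is not a local minimizer. ∎

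**Two states and two outputs.** In Theorem 8, the range of $\alpha$ is dictated by the system. With two outputs we can prescribe it, for example as the value $\alpha=0.02$ used by Simpson and Diehl. We make no claim about the cost ratio in this case.

**Proposition 12.** For every $\alpha>0$ and $K>1$, there are a system with $n=q=2$ and a weight $W\succ0$ such that $Kg(L^\star)\le1/\alpha$ and the limit problem has a trap.

*Proof.* Take $A=0$, $C=I$ and $\lambda=(1+\alpha)^{-1/2}$. For $\xi\in(0,1)$ and $\eta>0$, set

$$
F_\star=\xi\begin{pmatrix}0&\lambda\\0&1\end{pmatrix},\quad h=\begin{pmatrix}\xi\\1\end{pmatrix},\quad S^\star=hh^\top+\eta I,\quad W=\begin{pmatrix}1&0\\0&\eta\end{pmatrix}.
$$

Then $g(L^\star)=(1+\lambda^2)\xi^2/(1-\xi^2)$. Fix $\xi$ so small that $Kg(L^\star)\le1/\alpha$.

Write $\zeta=\Delta h=(F_\star-F)h$. As $\eta\to0$, uniformly on $\mathcal L_\alpha$,

$$
\bar V(L)-\bar V(L^\star)\to V_0(L):=\sum_{k\ge0}\big((F^k\zeta)_1\big)^2.
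$$

The gain with $F=\operatorname{diag}(\lambda,0)$ has $g=1/\alpha$, $\zeta=(0,\xi)^\top$ and $V_0=0$.

It is the only feasible zero of $V_0$ with $\zeta_2\ne0$. Indeed, at such a zero the first two terms of $V_0$ give $\zeta_1=0$ and $F_{12}=0$. Hence $F_{11}=\lambda$, and

$$
g\ge\sum_{k\ge1}\lambda^{2k}+F_{21}^2+F_{22}^2=1/\alpha+F_{21}^2+F_{22}^2.
$$

So there is $c_0>0$ with $V_0\ge2c_0$ on the compact set $\{L\in\mathcal L_\alpha:\zeta_2=\xi/2\}$. For small $\eta$, the set

$$
\{L\in\mathcal L_\alpha:\ \bar V(L)\le\bar V(L^\star)+c_0,\ \ \zeta_2>\xi/2\}
$$

is a trap. ∎

## 6. Extensions

Two natural changes to (3) leave the traps of Theorem 8 in place.

The first is to estimate the innovation variance $S>0$ by maximum likelihood. With $q=1$ and $W=1$, minimizing $V_N/S+\log S$ over $S$ leaves $1+\log V_N$. This has the same local minimizers as $V_N$.

The second is to replace the trace by a comparable quantity. Step 4 applies to every compact feasible set between $\{g\le g(L^\star)\}$ and $\{g\le Kg(L^\star)\}$. It covers, for instance, the constraint $\lambda_{\max}(P-I)\le\tau$ when $g(L^\star)\le\tau\le Kg(L^\star)/n$.

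Two other changes do restore consistency.

**Theorem 13 (Consistency of all local solutions).** In each of the following cases, almost surely, every sequence of local minimizers $\hat L_N$ converges to $L^\star$.

a) Problem (3) is used with $\alpha\le\alpha_0$, where $\alpha_0>0$ is a threshold depending on $(A,C,L^\star,S^\star,W)$.

b) The constraint in (3) is replaced by $\tilde g(L)\le1/\alpha$, and $\tilde g(L^\star)<1/\alpha$.

*Proof.* Let $G$ denote the constraint function, $g$ or $\tilde g$. By Lemma 1, the feasible set is compact and contained in some $\mathcal L_{\alpha'}$, so (4) applies. Each $\hat L_N$ satisfies the Fritz John conditions. Passing to a subsequence of gains and normalized multipliers, every limit point $L$ satisfies

$$
\theta\nabla\bar V+(1-\theta)\nabla G=0,\qquad(1-\theta)(G-1/\alpha)=0 \tag{15}
$$

for some $\theta\in[0,1]$. If $\theta=1$, then $L=L^\star$ by Lemma 2. It remains to exclude $\theta<1$, in which case $G(L)=1/\alpha$.

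a) Let $\mathcal C$ be the set of stabilizing gains that satisfy the first equation of (15), with $G=g$, for some $\theta\in[0,1]$. It is semialgebraic, contains $L^\star$ and does not depend on $\alpha$.

Suppose that $g$ is unbounded on $\mathcal C$. By semialgebraic choice and piecewise smoothness (van den Dries, 1998), there is a $C^1$ curve $L(\tau)\in\mathcal C$ with $g(L(\tau))=\tau$ for all large $\tau$. Along it,

$$
\theta\,\frac{d\bar V}{d\tau}=-(1-\theta).
$$

Thus $\theta>0$ and $\bar V$ is nonincreasing, which contradicts Lemma 1. Any $\alpha_0$ with $1/\alpha_0>\sup_{\mathcal C}g$ therefore works.

b) Up to a constant, $\theta\bar V+(1-\theta)\tilde g$ equals $\operatorname{Tr}\big(C^\top WC(\theta\Sigma+(1-\theta)P)\big)$. By Lemma 2, $L$ minimizes this function. This is impossible for $\theta<1$, because $\bar V(L^\star)\le\bar V(L)$ and $\tilde g(L^\star)<\tilde g(L)$. ∎

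Theorem 8 shows that, for $q=1$ and any fixed $n\ge5$, the threshold in a) cannot be taken to be a constant multiple of $1/g(L^\star)$. Remedy b) needs no margin beyond strict feasibility. It uses only the known matrices $C$ and $W$, and it still enforces uniform stability.

## 7. Conclusion

Consistency of local solutions does not extend from the interior of the trace-constrained set to its boundary. For one output, the constraint can create $2^{\Theta(n)}$ traps of arbitrarily large relative cost, even when the true gain satisfies it with any prescribed margin. Weighting the trace in the same way as the prediction errors removes them.

Some questions remain open. We have not decided whether single-output traps exist for $n=3$ or $n=4$. The upper bound $2^{O(nq)}$ is shown to be sharp only for $q=1$. Finally, our examples are ill-conditioned, and an explicit bound on $\alpha_0$ in terms of conditioning would indicate when the unweighted constraint is safe.

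## Appendix A. Technical proofs

**Proof of Lemma 1.** Boundedness of $g$, $\tilde g$ and $\bar V$ means boundedness in $\ell^2$ of the sequences $(F^k)$, $(CF^k)$ and $(CF^k\Delta)$, respectively. The first implies the second. The second implies the third, because $CF^k\Delta C=CF^kF_\star-CF^{k+1}$ and $C$ has a right inverse.

Now assume the third, and use

$$
F_\star^k-F^k=\sum_{i<k}F^i\Delta CF_\star^{k-1-i}=\sum_{i<k}F_\star^i\Delta CF^{k-1-i}.
$$

Multiply the first identity by $C$ on the left. Since $(F_\star^k)\in\ell^1$, this bounds $(CF^k)$ in $\ell^2$. Multiplying also by $\Delta$ on the right bounds $CF_\star^k\Delta$ for $k<n$, by induction on $k$. By observability, $\Delta$ is bounded. The second identity now bounds $(F^k)$ in $\ell^2$.

The series defining $g$ is lower semicontinuous on all gains, and $\|F\|^2\le g$. Its sublevel sets are therefore compact sets of stabilizing gains. The sublevel sets of $\bar V$ and $\tilde g$ are closed subsets of these. ∎

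**Proof of Lemma 2.** Put $X=\theta\Sigma+\mu P$ and $E=\theta\Delta S^\star-FXC^\top$. Let $Y(L)$ solve $Y=F^\top YF+M$. It is positive definite by observability. If $L$ and $L+D$ are stabilizing, subtracting their Lyapunov equations gives

$$
\operatorname{Tr}\big(M(X(L+D)-X(L))\big)=\operatorname{Tr}\Big(Y(L+D)\big(DE^\top+ED^\top+DRD^\top\big)\Big),
$$

where $R=CXC^\top+\theta S^\star\succ0$. The gradient at $L$ is thus $2Y(L)E$. If it vanishes, then $E=0$, and the right side is positive for every $D\ne0$. ∎

**Proof of Lemma 4.** Choose a basis $v_1,\dots,v_n$ such that $v_1=v$, the first $n-\ell$ vectors span $\ker U$, and $U$ maps the last $\ell$ vectors to the standard basis. Replace $v_i$ by $v_i/\nu_i$, where $\nu_1=1/\nu$, $\nu_i=\nu$ for $i>n-\ell$, and $\nu_i=1$ otherwise.

The $(i,j)$ entry of $F^k$ is then multiplied by $\nu_i/\nu_j$. This factor is $\nu^2$ for the entries that make up $UF^kv$, and at most $\nu$ for all others. Hence $\nu^4\gamma\le g_\nu\le\nu^4\gamma+\nu^2g_1$. ∎

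**Proof of Lemma 5.** Consider

$$
\phi_\tau(s)=s^5+(9+\tau)s^4+9s^3+9s^2+(9-\tau)s+1.
$$

Its second and fourth Hurwitz determinants are

$$
9(8+\tau)\qquad\text{and}\qquad81(64-\tau^2)-(80-\tau^2)^2.
$$

At $\tau=\pm7$, both determinants and all coefficients are positive. So $\phi_\tau$ is Hurwitz by the Liénard–Chipart criterion (Gantmacher, 1959). At $\tau\in\{-8,0,8\}$, the fourth determinant is negative. Then $\phi_\tau$ is not a limit of monic Hurwitz quintics, so it has a root with positive real part.

We treat $j=5m$ by induction, starting from $r=1$ for $m=0$. Given $r_t$ of degree $j$ and $\theta>0$, define

$$
r_{(t,\tau)}(s)=\theta^jr_t(s/\theta)+s^j(\phi_\tau(s)-1).
$$

This polynomial is monic of degree $j+5$, is affine and injective in $(t,\tau)$, and satisfies a). As $\theta\to0$, uniformly for $(t,\tau)\in[-8,8]^{m+1}$,

$$
r_{(t,\tau)}(s)\to s^j\phi_\tau(s),\qquad\theta^{-j}r_{(t,\tau)}(\theta s)\to r_t(s).
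$$

Five roots thus approach those of $\phi_\tau$, which are nonzero. The other $j$ roots, divided by $\theta$, approach those of $r_t$. The parameter sets in b) and c) are compact, so both properties hold for small $\theta$.

For $j>5m$, multiply by $(s+1)^{j-5m}$. ∎

**Proof of Lemma 6.** For a monic polynomial $\pi$ in $s$, put

$$
R_\pi(f)=\varepsilon^2\sum_{k\ge0}\|z^kf\bmod\pi\|^2.
$$

Write $\pi^\star=(s+1)^d+\beta w$. Suppose that $\hat p=z^2\pi$ with $\deg\pi=d$. Then, for $k\ge0$,

$$
\begin{aligned}
UF^{k+2}v&=\varepsilon\,\Lambda\big(z^2(z^ks^{d+1}\bmod\pi)\big),\\
CF^k\Delta&=-\varepsilon\,[z^k\pi^\star\bmod\pi]_{d-1}.
\end{aligned}
$$

Consequently,

$$
\gamma(p)=\|\Lambda(z^2\pi)\|^2+O\big(R_\pi(s^{d+1})\big),\qquad\bar V(p)\le1+R_\pi(\pi^\star). \tag{A.1}
$$

We estimate $R_\pi(f)$ for $f\in\{s^{d+1},\pi^\star\}$.

First suppose that $\pi$ has fixed degree and tends to a Hurwitz polynomial as $w\to0$. Let $M$ be the matrix of multiplication by $s$ modulo $\pi$. In a quadratic Lyapunov norm for the limit matrix, $I+\varepsilon M$ has operator norm at most $1-c_1\varepsilon$, for some $c_1>0$ and all small $w$. The roots of $\pi$ then satisfy $|z|<1$, and $R_\pi(f)=O(\varepsilon)$. This applies to $\pi^\star$ and to $r_{7\sigma}$.

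Next let $\psi=(s+w)(s^2+ws+w)$. For small $w$, its three roots $\lambda$ satisfy

$$
|\lambda|\le\sqrt w,\qquad|\psi'(\lambda)|\ge w,\qquad|1+\varepsilon\lambda|^2\le1-\varepsilon w/2.
$$

Together with the previous paragraph, this shows that $p^\star$ and $p_\sigma$ are Schur. Lagrange interpolation at the three roots gives

$$
R_\psi(f)=O\Big(\varepsilon w^{-3}\max_\lambda|f(\lambda)|^2\Big).
$$

Since $\varepsilon=\kappa w^3$ and $d\ge3$, we obtain $R_\psi(s^{d+1})=O(w^4)$ and $R_\psi(\pi^\star)=O(1)$.

Now let $\pi_\sigma=r_{7\sigma}\psi$. On polynomials of degree less than $d$, the map $f\mapsto(f\bmod r_{7\sigma},\,f\bmod\psi)$ depends continuously on $w$. It is invertible at $w=0$, because $r_{7\sigma}$ and $s^3$ are coprime. Its inverse is therefore bounded for small $w$, and

$$
R_{\pi_\sigma}(f)=O\big(R_{r_{7\sigma}}(f)+R_\psi(f)\big).
$$

By (A.1), $\bar V(p_\sigma)=O(1)$, and the error terms in $\gamma(p^\star)$ and $\gamma(p_\sigma)$ are $O(w^3)$. Finally,

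$$
\begin{aligned}
\Lambda(z^2\pi^\star)&=\beta w\,\Lambda1+O(w^3),\\
\Lambda(z^2\pi_\sigma)&=w\,\Lambda\big((2s^2+s)r_{7\sigma}\big)+O(w^2),
\end{aligned}
$$

which gives the two limits. ∎

**Proof of Lemma 7.** We have

$$
p(1+y)=\sum_{i=0}^{d+2}\varepsilon^{d-i}[\hat p]_i\,y^i.
$$

Monic Schur polynomials of degree $n$ form a bounded set. Hence $[\hat p]_{d+1}$ and $[\hat p]_{d+2}$ tend to zero, and $\deg f\le d$. Since $\Lambda f=0$, it follows that $f\in\mathcal U$.

Put $a=[f]_d$. Along a subsequence,

$$
p(1+y)\to y^d(y^2+\tau y+a),\qquad p^\star(1+y)\to y^d(1+y)^2.
$$

The roots of $y^2+\tau y+a$ satisfy $|1+y|\le1$, so $\tau,a\in[0,4]$. For fixed $y\in(0,1]$, pass to the limit in (5) at $z=1+y$:

$$
c\ge\frac{(1+y)^2(2y+y^2)}{(y^2+\tau y+a)^2}\ge\frac{2y}{(a+5y)^2}.
$$

The choice $y=1/(50c)$ gives $a\ge1/(10c)$.

In particular, $f$ is a nonzero limit of Hurwitz polynomials. By Hurwitz's theorem on zeros of limits, it has no root with positive real part. ∎
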